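# Breaking the Curse of Horizon When the Efficiency Bound Is Zero: Off-Policy Evaluation in Deterministic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The efficiency bound for off-policy evaluation in a Markov decision process vanishes when the dynamics are deterministic. It then says nothing about whether the curse of horizon can be broken, and we study that question for smooth systems that may be chaotic. In the worst case the curse persists: with noiseless data, time-invariant volume-preserving dynamics, and a stationary density ratio of at most 2, the sample complexity is exponential in the horizon $H$. For long horizons we find the exact minimax exponent, from transitions and from trajectories. We then show that this hardness is fragile. Perturb an arbitrary smooth system once by a small smooth Gaussian field, so that it remains deterministic and time-invariant. Under overlap, a simulation estimator then has error $O(H/\sqrt n)$ from $n$ transitions. It also attains the zero efficiency bound, and it can be used with a single trajectory. No stability, mixing, or hyperbolicity is assumed, and the Lipschitz constant of the dynamics is never raised to a power of the horizon. Policy values can thus be learned over horizons of order $\sqrt n$, although a chaotic trajectory can be forecast for only about $\log n$ steps.

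## 1. Introduction

Off-policy evaluation (OPE) uses data logged under a behavior policy to estimate the value of a different target policy. Importance sampling along trajectories has a variance that grows exponentially with the horizon, which Liu et al. (2018) named the curse of horizon. Kallus and Uehara (2022) showed how Markovian, time-invariant structure removes it. They derived the efficiency bound

$$\mathrm{EB}=\mathrm E\big[w^2(s)\,\eta^2(s,a)\,(r+\gamma v(s')-q(s,a))^2\big],\tag{1}$$

where $w$ and $\eta$ are the stationary and policy density ratios. Their Double Reinforcement Learning (DRL) estimator attains (1) when $w$ and $q$ are estimated fast enough.

If rewards and transitions are deterministic, (1) equals zero. This is the case in many control tasks, including the CartPole experiment of Kallus and Uehara. It does not follow that such tasks are easy. Dynamics with Lipschitz constant $L>1$ can amplify a model error by $L^t$ in $t$ steps, and there is no process noise to mask it. Is this a second curse of horizon, or does overlap remove it too?

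We give two answers, summarized in Table 1. In the worst case the second curse is real. Data reveal the mean reward only up to a time $t^*$ of order $\log n$, and the minimax error is essentially $\gamma^{t^*}$. The time $t^*$ is the sum of three terms: how long the model can be run backward, how long a logged trajectory follows the target policy, and how long the model can be run forward.

For typical systems with overlap, however, there is no curse. The hard instances coordinate tiny features of the dynamics at distant locations, and a small random perturbation destroys this coordination. We prove that the uncertainty left by the data then behaves like about $n$ independent local pieces. Each piece affects the value only through the probability that the target policy visits it, however violently a visiting trajectory is deflected. The pieces therefore average out at the rate $n^{-1/2}$.

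**Table 1.** Error of OPE in deterministic systems. Here $\beta$ is smoothness, $d$ is dimension, $C_\eta$ bounds $\eta$, and $h$ is the fill distance of the data.

| Criterion | Data | Error | Main conditions |
|---|---|---|---|
| Worst case | Transitions | $n^{-\kappa+o(1)}$, $\kappa=\frac{2\beta\log(1/\gamma)}{d\log L}$ | $w\le2$, long horizon |
| Worst case | Trajectories | $\kappa$ increases by $\frac{\log(1/\gamma)}{\log C_\eta}$ | $w\le2$, long horizon |
| Smoothed | Transitions | $O(H/\sqrt n)$, and $o(n^{-1/2})$ for fixed $H$ | Overlap |
| Smoothed | One trajectory | $O(Hh^{d/2})$ | Overlap |
| Smoothed, plug-in model | Transitions | $O(Hn^{-c})$ | Randomized continuous action |

### 1.1. Organization

Sections 1.2–1.4 give the setup, the two notions of risk, and related work. Section 2 treats the worst case. Section 3 presents the estimator that breaks the curse, and Section 4 derives confidence intervals from it. Section 5 studies ordinary plug-in models, and Section 6 concludes. All proofs are in the appendix.

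### 1.2. Problem Setup and Notation

The state and action spaces $\mathcal S,\mathcal A$ are Borel spaces. Let $\mathcal X$ be a finite disjoint union of copies of the torus $\mathbb T^d$, with different copies at infinite distance. The dynamics are

$$(r,s')=\Psi\big(s,a,f(x(s,a))\big),\qquad r\in[0,1].\tag{2}$$

The measurable maps $\Psi$ and $x:\mathcal S\times\mathcal A\to\mathcal X$ are known. The continuous function $f:\mathcal X\to\mathbb R^k$ is unknown. We call $x(s,a)$ the *query point*, and each logged transition reveals $f$ there. For example, $f$ may be the whole state increment, with $x(s,a)=(s,a)$, or only an unknown force.

The target policy $\pi_e(a\mid s)$ and its initial distribution $p_0$ are known. Put $H=1/(1-\gamma)$ and

$$\rho(f)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm E_{\pi_e}[r_t],\qquad p_f=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm{Law}_{\pi_e}\big(x(s_t,a_t)\big).$$

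The estimand is $\rho(f)$. We write $q_f$ for the $q$-function of $\pi_e$, and $\|p_f\|_2$ for the Lebesgue $L^2$ norm of the density of $p_f$.

**Transition-sampling setting.** The data $\mathcal D$ are $n$ transitions whose state-action pairs are iid from a law that does not depend on $f$.

**Trajectory-sampling setting.** The data are $N\ge1$ trajectories of $T$ transitions, and $n=NT$. The behavior policy and its initial distribution do not depend on $f$.

Let $X$ be the set of logged query points and $h_X=\sup_y\mathrm{dist}(y,X)$ its fill distance.

### 1.3. Minimax and Smoothed Risk

The minimax risk takes the worst $f$ in a class. The smoothed risk, in the sense of Spielman and Teng (2004), lets an adversary choose $f_0$ and then averages over

$$f=f_0+\sigma G.\tag{3}$$

Here $G$ is the periodic Matérn field of integer order $m>d/2$. Its coordinates, and its restrictions to different tori, are independent centered Gaussian fields with covariance

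$$\sum_{\xi\in\mathbb Z^d}(1+|2\pi\xi|^2)^{-m}e^{2\pi i\xi\cdot(x-y)}.$$

Its Cameron–Martin space is the Sobolev space $\mathcal H^m$, with $\|u\|_m^2=\sum_\xi(1+|2\pi\xi|^2)^m|\hat u(\xi)|^2$. Its paths are $C^j$ for every $j<m-d/2$.

The field is drawn once. The same deterministic system generates the data and defines the estimand $\rho(f)$, and the estimator does not know $f_0$.

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d,k,m$ and the number of tori. In results about Definition 1 they may also depend on $\beta,L,C_\eta$.

### 1.4. Summary of Literature on OPE

The first line of work estimates $w$ and $q$. Beyond DRL, it includes finite-sample efficiency (Uehara et al. 2021), nonparametric rates for $q$ (Chen and Qi 2022), weak overlap (Mehrabi and Wager 2024), and ratio estimation without Bellman completeness (van der Laan and Kallus 2026). These results need $w$ or $q$ to be learnable. In a chaotic system both can have Hölder exponents of order $1/H$, even when the dynamics are smooth.

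The second line uses regularity of the dynamics. Its bounds typically compound the Lipschitz constant (Fonteneau et al. 2010, Asadi et al. 2018, Curi et al. 2020) or require nondegenerate process noise (Kakade et al. 2020). Gaussian process models are common in practice (Deisenroth and Rasmussen 2011), and the simulation scheme we analyze is known (Hewing et al. 2020). Statistical stability of chaotic systems is classical under uniform hyperbolicity (Ruelle 1997). We know of no earlier nonparametric guarantee that is polynomial in the horizon without noise, stability, or hyperbolicity.

The third line proves lower bounds, for hidden states (Hu and Wager 2023), value-function approximation (Foster et al. 2022, Jia et al. 2024), and imitation learning with smooth dynamics (Simchowitz et al. 2025). Our lower bound concerns OPE with a fully observed smooth system and bounded $w$.

Several of our tools are borrowed. The hard instance is a classical version of the Loschmidt echo (Peres 1984). Doubling a logarithmic time by evolving in both directions is familiar in quantum chaos (Anantharaman and Nonnenmacher 2007). Thomas and Brunskill (2016) and Yuan et al. (2021) combine partial importance weights with models or density ratios. Variance bounds by local resampling are used in stochastic homogenization (Gloria and Otto 2011), and subspace decompositions explain the locality of conditioned Matérn fields (Schäfer et al. 2021). Section 5 uses the two-walker argument for random environments (Bolthausen and Sznitman 2002).

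## 2. Minimax Bounds in Deterministic Markov Decision Processes

We work in a class where overlap is as good as one could ask.

**Definition 1 (Conservative model).** Fix $d\ge2$, an integer $\beta\ge2$, constants $L,C_\eta>1$, and a period $J$. States are $s=(z,j)\in\mathbb T^d\times\mathbb Z_J$, and $\mathcal A=\{0,1,2,3\}$.

- Action $a$ sends $(z,j)$ to $(F_a(z),j+1)$, where $F_a(z)=A_az+f(z,a)$. The integer matrices $A_a$ are known and $\|f\|_{C^\beta}\le2$.
- Each $F_a$ is a volume-preserving diffeomorphism, and $F_a$ and $F_a^{-1}$ are $L$-Lipschitz.
- Both policies are known and depend only on the phase $j$. The target is deterministic, and the behavior policy plays the target's action with probability at least $1/C_\eta$.
- Logged trajectories start from the uniform law $\mu$ on $\mathcal S$. The reward $r(s)\in[0,1]$ and the density $p_0(s)\in[0,2]$ with respect to $\mu$ are known and 7-Lipschitz in $z$.

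This is a time-invariant MDP with stationary data, $w\le2$, and $\eta\le C_\eta$. The unknown dynamics do not depend on the phase.

Let $\mathfrak R(N,T,J)$ be the supremum, over the known ingredients, of $\inf_{\hat\rho}\sup_f\mathrm E|\hat\rho-\rho(f)|$. Transition sampling is the case $T=1$. Define

$$t_1=\frac{2\beta\log N}{d\log L},\qquad t^*=t_1+\mathbf 1\{T>1\}\frac{\log N}{\log C_\eta}.$$

### 2.1. Lower Bound

**Theorem 1 (The curse of horizon with a zero efficiency bound).** Let $L>1$ be the spectral radius of a symmetric matrix in $GL_2(\mathbb Z)$, for example the golden ratio. For all $\gamma\ge1/2$, $T\ge1$, and $N\ge C$, there is a period $J\le C(H+T+\log N)$ such that

$$\mathfrak R(N,T,J)\ge c\,\frac HJ\,\gamma^{\,t^*+C\sqrt{\log N}}.$$

In particular, if $T\le H$, even $e^H$ trajectories leave an error bounded below by a constant that does not depend on $H$.

### 2.2. A Matching Two-Sided Estimator

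Use the first transitions of half of the trajectories to choose any $\hat f$ in the model that fits them exactly. Let $\mathbf F$ and $\hat{\mathbf F}$ be the true and fitted maps of $\mathcal S$ under $\pi_e$. For each $t\le t^*$, put $i_t=\lfloor t\,t_1/(2t^*)\rfloor$ and $l_t=t-2i_t$. With $\mathbb P_N$ the average over the other half, define

$$\hat\rho_{\rm TS}=(1-\gamma)\sum_{t\le t^*}\gamma^t\,\mathbb P_N\Big[p_0(\hat{\mathbf F}^{-i_t}s_0)\prod_{u<l_t}\eta(s_u,a_u)\;r(\hat{\mathbf F}^{i_t}s_{l_t})\Big].$$

Each logged segment is extended by simulation into both its past and its future.

**Theorem 2 (Risk of $\hat\rho_{\rm TS}$).** Let $N\ge3$, and let $T=1$ or $T\ge\log N/\log C_\eta+2$. Throughout the conservative model,

$$\mathrm E|\hat\rho_{\rm TS}-\rho(f)|\le C(J\log N)^{\beta/d}\log N\,\max\{\gamma^{t^*},N^{-\beta/d},N^{-1/2}\}.$$

**Remark 1 (The exact exponent).** Take $L$ and $J$ as in Theorem 1, with $T=1$ or $T=\lceil\log^2N\rceil$. Then $\mathfrak R=N^{-\kappa+o(1)}$, where

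$$\kappa=\log\frac1\gamma\,\Big(\frac{2\beta}{d\log L}+\frac{\mathbf 1\{T>1\}}{\log C_\eta}\Big),$$

provided that $\kappa\le\min(\beta/d,1/2)$. This proviso holds for all sufficiently long horizons. The model alone reaches twice as far as the usual forward bound $N^{-\beta/d}L^t$ suggests, and the reach of importance sampling adds to it.

## 3. Efficient Estimator for Smoothed Deterministic Processes

We return to the general model (2)–(3) and assume $\|f_0\|_{m+1}\le R$. We also assume that the $n$ logged query points are distinct.

Let $I_Xf$ be the interpolant of $f$ on $X$ with the smallest $\mathcal H^m$ norm. For an independent copy $G'$ of $G$, the field $Z_X=G'-I_XG'$ has the law of $G$ conditioned to vanish on $X$. Define the *conditional simulation* estimator

$$\hat\rho(\tau)=\mathrm E\big[\rho(I_Xf+\tau Z_X)\mid\mathcal D\big],\qquad\hat\sigma^2=\frac{\|I_Xf\|_m^2}{nk}.$$

We use $\hat\rho(\sigma)$ when $\sigma$ is known and $\hat\rho(\hat\sigma)$ otherwise. Statements about $\hat\rho_{\rm CS}$ apply to both.

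The estimator is computed by rolling out $\pi_e$. Each value of $f$ is drawn from its Gaussian conditional law given the data and the earlier steps of the same rollout. Averaging $n$ rollouts of length $\lceil H\log n\rceil$ adds mean squared error $O(1/n)$.

### 3.1. Concentration of the Policy Value

With $\theta$ the constant of Lemma 2 in the appendix, define the local spacing of the data by

$$\ell_X(x)=\min\Big\{\tfrac1{20},\ \max\Big\{n^{-1/d},\ \sup_y\Big[\frac{\mathrm{dist}(y,X)}\theta-\frac{|x-y|}{10}\Big]\Big\}\Big\},$$

where $y$ ranges over the torus containing $x$. Since $h_X\ge cn^{-1/d}$, we have $\ell_X\le Ch_X$. In the following statements, $x$ and $x'$ are independent draws from $p_f$ given $f$.

**Theorem 3 (Variance of the value).** Let $X$ be any set of $n$ points, $g$ any continuous function, and $f=g+\sigma Z_X$. Then

$$\mathrm{var}\,\rho(f)\le CH^2\,\mathrm P\big(|x-x'|\le14\,\ell_X(x)\big).$$

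The constant does not depend on $g$, $\sigma$, $\Psi$, or the policy. The dynamics may be chaotic or even discontinuous. They enter only through the probability that two independent visits are nearly at the same place.

### 3.2. Efficient Estimation Under Transition Sampling

**Theorem 4 (Breaking the curse of horizon).** Assume (4a) the logged query points have a density of at least $\mu_0>0$ on $\mathcal X$, and (4b) $n\mu_0\ge(1+R/\sigma)^{2d+2}$. Then

$$\mathrm E(\hat\rho_{\rm CS}-\rho(f))^2\le CH^2\Big(\mathrm E\,e^{-cn\mu_0|x-x'|^d}+\frac1{n\mu_0}\Big).\tag{4}$$

If also (4c) $\mathrm E\|p_f\|_2^2\le C_w$, then

$$\mathrm E(\hat\rho_{\rm CS}-\rho(f))^2\le\frac{C\,C_wH^2}{n\mu_0}.$$

Conditions (4a) and (4c) express overlap. Condition (4b) is polynomial in $1/\sigma$ and does not involve the horizon. By Markov's inequality, all but a fraction $\delta$ of the perturbed systems have frequentist risk at most $1/\delta$ times the stated bound.

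**Theorem 5 (Efficiency).** Assume (4a) and (4c), and that $g\mapsto q_g$ is continuous in the supremum norms. With all other quantities fixed,

$$n\,\mathrm E(\hat\rho(\sigma)-\rho(f))^2\to0.$$

The value zero in (1) is therefore attained, for every discount factor. The continuity condition follows by value iteration when $\mathcal S,\mathcal A$ are compact metric spaces, $x$ and $\Psi$ are continuous, and $\pi_e$ is weakly continuous.

**Corollary 1 (Mechanical systems).** Let the state be a position and a momentum $(z,y)\in\mathbb T^d\times\mathbb T^d$, with $y'=y+a+f(z)$ and $z'=z+y'$. Let $\pi_e$ depend only on position, and let $p_0$ have density at most $C_w$. Under (4a)–(4b), the mean squared error is at most $CC_wH^2/(n\mu_0)$.

This includes perturbations of the standard map at any coupling strength. The next corollary covers the instances of Theorem 1.

**Corollary 2 (The hard instances are fragile).** Let $f_0$ belong to the conservative model, with $\beta\ge m+1$ and $m>d/2+1$, and let every action occur in the target's schedule. If $CJ\sigma^{-(2d+2)}\le n$ and $\sigma\le c/(H\sqrt{\log n})$, then the mean squared error is at most $CH^2J/n$.

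Those instances defeat $e^H$ transitions with $J=O(H)$. After a perturbation of size $\sigma=H^{-2}$, polynomially many transitions suffice.

**Remark 2 (Strange attractors).** Bound (4) does not need $p_f$ to have a density. If $\mathrm P(|x-x'|\le u)\le Au^D$ for all $u$, with $0<D\le d$, it gives mean squared error at most $C(1+A)H^2(n\mu_0)^{-D/d}$. A positive correlation dimension thus replaces overlap.

### 3.3. Estimation Under Trajectory Sampling

**Theorem 6 (A single trajectory).** Assume (4c) and $n\ge(R/\sigma)^4$. For any $N\ge1$, any behavior policy, and any $h\le c\sigma/R$,

$$\mathrm E\big[(\hat\rho_{\rm CS}-\rho(f))^2\,\mathbf 1\{h_X\le h\}\big]\le C\,C_wH^2h^d.$$

The behavior policy may be unknown and history-dependent. Neither stationarity nor mixing is required, and the event $h_X\le h$ can be checked from the data.

## 4. Confidence Intervals

Let $\mathrm{CI}$ be the closed interval between the $\alpha/2$ and $1-\alpha/2$ quantiles of $\rho(I_Xf+\sigma Z_X)$ given the data.

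**Theorem 7 (Coverage and length).** In either sampling setting, on the event $h_X\le c\sigma/R$,

$$\mathrm P(\rho(f)\in\mathrm{CI}\mid\mathcal D)\ge1-\alpha-CRh_X/\sigma,\qquad|\mathrm{CI}|\le\frac8\alpha\,\mathrm{var}(\rho(f)\mid\mathcal D)^{1/2}.$$

Coverage is with respect to (3), uniformly in $f_0$. Theorem 3 bounds the conditional variance, so under the conditions of Theorem 4 the length is $O_p(H/\sqrt n)$.

## 5. The Direct Method with a Fitted Model

Conditional simulation uses the order $m$ of the perturbation. We now show that an ordinary fitted model also avoids the curse, at a slower rate, when trajectories rarely come close to revisiting a query point.

Let $\mathcal P_K$ be the trigonometric polynomials with frequencies $|\xi|_\infty\le K$. Say that $\hat f$ *reproduces* $\mathcal P_K$ if adding any $p\in\mathcal P_K$ to $f$ adds $p$ to $\hat f$. Run two independent target trajectories of length $t$ in the true system. Let $\mathrm{Ret}_t(h)$ be the probability that some two of their $2t$ query points are within distance $h$.

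**Theorem 8 (Smoothed simulation lemma).** Consider transition sampling under (3), with any continuous $f_0$. The observations may carry additive errors independent of $f$. There is a constant $C_0$ such that, if $\hat f$ reproduces $\mathcal P_K$ with $K\ge C_0$, then for all $t\ge1$ and $\epsilon>0$,

$$\mathrm E(\rho(\hat f)-\rho(f))^2\le C\Big(\gamma^t+\mathrm{Ret}_t(C_0/K)+\frac{\sqrt t\,\epsilon K^m}\sigma+\mathrm P(\|\hat f-f\|_\infty>\epsilon)\Big).$$

**Corollary 3 (Randomized continuous actions).** Assume (4a). Suppose one coordinate of the query point is an action whose density under $\pi_e(\cdot\mid s)$ is at most $C_\pi$. Let $\|f_0\|_{C^\beta}\le R$ for an integer $\beta\ge1$, and let $m>\beta+d/2$ and $\sigma\le1$. There is a trigonometric fit $\hat f$, using neither $m$ nor $\sigma$, such that

$$\mathrm E(\rho(\hat f)-\rho(f))^2\le C'H^2\sigma^{-1}n^{-\beta/(3dm)}.$$

Here $C'$ may also depend on $\beta,R,\mu_0,C_\pi$.

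No bound on $w$ is needed here, and the perturbation may be much smoother than $f_0$.

## 6. Conclusions

In deterministic systems, Markovian structure, time-invariance, and overlap do not by themselves break the curse of horizon. We identified the exact worst-case exponent for long horizons. We also showed that one small smooth perturbation restores the rate $n^{-1/2}$, with linear dependence on the horizon.

Some questions remain open. We do not claim that the factor $H^2$ in Theorem 4 is optimal. That theorem uses exact observations and a known order $m$. Theorem 8 needs neither, but it has a recurrence term, and we do not know when overlap alone controls that term.

## Appendix A. Technical Background

Lemmas 1 and 2 are known in substance; see Amit (1996) and Narcowich et al. (2005). We prove the forms we need.

Let $Z$ be a continuous centered Gaussian field with Cameron–Martin space $\mathcal H$. A closed subspace $\mathcal H_j$ splits $Z$ into independent continuous Gaussian fields $Z_j+Z_j^\perp$, with Cameron–Martin spaces $\mathcal H_j$ and $\mathcal H_j^\perp$. Let $Z^{(j)}$ be $Z$ with $Z_j$ replaced by an independent copy.

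**Lemma 1 (Efron–Stein inequality for overlapping subspaces).** Take finitely many subspaces $\mathcal H_j$. Suppose every $u\in\mathcal H$ can be written as $\sum_ju_j$ with $u_j\in\mathcal H_j$ and $\sum_j\|u_j\|^2\le\Lambda\|u\|^2$. Then for bounded measurable $\varphi$,

$$\mathrm{var}\,\varphi(Z)\le\frac\Lambda2\sum_j\mathrm E\big(\varphi(Z)-\varphi(Z^{(j)})\big)^2.$$

*Proof.* Let $P_j$ be the orthogonal projection onto $\mathcal H_j$. By Cauchy–Schwarz,

$$\|u\|^2=\sum_j\langle P_ju,u_j\rangle\le\Big(\Lambda\sum_j\|P_ju\|^2\Big)^{1/2}\|u\|,$$

so $\sum_jP_j\succeq\Lambda^{-1}I$.

The $l$th Wiener chaos is isometric to the symmetric tensors in $\mathcal H^{\otimes l}$. Conditional expectation given $Z_j^\perp$ acts on it as $(I-P_j)^{\otimes l}$ (Janson 1997, Chapter 4). With $\varphi_l$ the chaos components of $\varphi(Z)$,

$$\tfrac12\mathrm E(\varphi(Z)-\varphi(Z^{(j)}))^2=\sum_{l\ge1}\big\langle\varphi_l,(I-(I-P_j)^{\otimes l})\varphi_l\big\rangle\ge\sum_{l\ge1}\big\langle\varphi_l,(P_j\otimes I^{\otimes(l-1)})\varphi_l\big\rangle.$$

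Summing over $j$ gives at least $\Lambda^{-1}\sum_{l\ge1}\|\varphi_l\|^2=\Lambda^{-1}\mathrm{var}\,\varphi(Z)$. ∎

Write $|u|_{l,B}$ for the $L^2(B)$ norm of the derivatives of order $l$, and $\|u\|_{m,B}^2=\sum_{l\le m}|u|_{l,B}^2$.

**Lemma 2 (Scattered zeros).** There is $\theta=\theta(d,m)\in(0,1)$ with the following property. Let $B$ be a ball of radius $\varrho$, and let $u\in\mathcal H^m(B)$ have a zero in every ball of radius $\theta\varrho$ contained in $B$. Then $|u|_{l,B}\le C\varrho^{m-l}|u|_{m,B}$ for $0\le l\le m$.

Also, if $u\in C^\beta(\mathbb T^d)$ vanishes on a set of fill distance $h$, then $\|u\|_\infty\le C_{d,\beta}h^\beta\|u\|_{C^\beta}$.

*Proof.* Rescale to $\varrho=1$. The Poincaré and Sobolev inequalities give a polynomial $p$ of degree less than $m$ with $\|u-p\|_{m,B}+\|u-p\|_\infty\le C|u|_{m,B}$. Every point of $B$ is within $2\theta$ of a zero of $u$ in $B$. Hence

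$$\|p\|_\infty\le C|u|_{m,B}+2\theta\|\nabla p\|_\infty\le C|u|_{m,B}+C\theta\|p\|_\infty.$$

For small $\theta$ this gives $\|p\|_\infty\le C|u|_{m,B}$, and the first claim follows. For the second, lift $u$ to $\mathbb R^d$ and apply the same argument to its Taylor polynomial on a ball whose radius is a large constant times $h$. ∎

**Lemma 3 (Local changes to the dynamics).** If $f=f'$ outside $B\subset\mathcal X$, then

$$|\rho(f)-\rho(f')|\le p_f(B)\,\|q_f-q_{f'}\|_\infty\le H\,p_f(B).$$

*Proof.* Run both systems with the same initial state and policy randomness. They agree until the first time $\tau$ at which the query point lies in $B$. By the Markov property,

$$\rho(f)-\rho(f')=(1-\gamma)\,\mathrm E\big[\gamma^\tau(q_f-q_{f'})(s_\tau,a_\tau)\big],$$

with $\gamma^\infty=0$. A union bound over times gives $(1-\gamma)\mathrm E\gamma^\tau\le p_f(B)$. Both $q$-functions take values in $[0,H]$. ∎

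## Appendix B. Proofs

### Proof of Theorem 1

The target policy stirs the initial density into fine stripes, moves the stripes slightly, and then reverses the stirring. The outcome depends on a parity that the data do not reveal.

**Construction.** Let $A$ be the symmetric matrix in the statement, acting on the first two coordinates and as the identity on the rest. Its two nontrivial eigenvalues have moduli $L$ and $1/L$ and are irrational. Thus $e_1$ has a nonzero component along both eigenvectors. For even $u$, the integer vector $\xi=A^{-u}e_1$ therefore has $\xi_1\ge cL^u$.

Take a smooth cutoff $\chi$, compactly supported in $(0,1)^d$, that equals 1 near a closed cube of volume $7/8$. Call this cube the core. With $\psi=z_2\chi$, the field $(\partial_2\psi,-\partial_1\psi,0,\dots,0)$ is divergence-free and equals $e_1$ near the core. Its flow $\Phi_\tau$ preserves volume and satisfies $\|\Phi_\tau-\mathrm{id}\|_{C^\beta}\le C|\tau|$ for $|\tau|\le1$. For some $\tau_0>0$, it translates the core by $\tau e_1$ whenever $0\le\tau\le\tau_0$.

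Set

$$M=\Big\lceil\mathbf 1\{T>1\}\frac{\log N}{\log C_\eta}+\sqrt{\log N}\Big\rceil.$$

Let $1/h$ be the least multiple of $M$ with $h^{-d}\ge Ne^{2\sqrt{\log N}}$. Let $u$ be the least positive even integer with $\epsilon:=1/(2\xi_1)\le c_0h^\beta$, where $c_0$ is a small constant. Then

$$2u+M\le t^*+C\sqrt{\log N}.\tag{5}$$

Partition $\mathbb T^d$ into cubes $Q$ of side $h$ and give each a bit $\omega_Q\in\{0,1\}$. Translation by $e_1/M$ groups the cubes into cycles of length $M$. Put $F_0(z)=z+he_2$, $F_2=A$, and $F_3=A^{-1}$. The map $F_1$ applies the rescaled flow $\Phi_{\omega_Q\epsilon/h}$ in each cube and then translates by $e_1/M$.

The displacement due to these flows has $C^\beta$ norm at most $C\epsilon h^{-\beta}\le1$. Since $\beta\ge2$, for large $N$ the maps $F_1^{\pm1}$ are $L$-Lipschitz and $M\epsilon/h\le\tau_0$. All of these systems therefore belong to the model.

Let $H_0=\lceil H\rceil$. In order, the target plays action 0 for $H_0$ phases, action 2 for $u$ phases, action 1 for $M$ phases, action 3 for $u$ phases, and action 0 for $2H_0+T$ phases. Put $j^*=H_0+2u+M$, so that $J=j^*+2H_0+T$. The behavior policy plays the scheduled action with probability $1/C_\eta$ and action 0 otherwise. With $\phi(z)=\cos2\pi z_1$, let

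$$p_0=1+\mathbf 1\{j<H_0\}\phi,\qquad r=\tfrac12+\tfrac12\mathbf 1\{j\ge j^*\}\phi.$$

Under prior $b\in\{0,1\}$, the cycles are independent and the bits of each cycle are uniform subject to having parity $b$.

**The values are separated.** On each rescaled core, $F_1^M$ is translation by $\epsilon e_1$ times the sum of the bits in that cycle. It therefore multiplies $\cos(2\pi\xi\cdot y)$ by $(-1)^b$. The cores have total volume $7/8$. Substituting $y=A^uz$ gives

$$(-1)^b\int\phi(z)\,\phi(A^{-u}F_1^MA^uz)\,dz\ge\Big(\frac12-\frac18\Big)-\frac18=\frac14.$$

The map $F_0$ preserves $\phi$. The constant part of $p_0$ contributes exactly $1/2$ to the value, because $\mu$ is invariant. After the first period, all correlations of $\phi$ have magnitude at most $1/2$. Using $\gamma^{2H_0}\le e^{-2}$, we obtain

$$(-1)^b\Big(\rho-\frac12\Big)\ge\frac1{2J}\sum_{j<H_0}\Big[\frac{\gamma^{j^*-j}-\gamma^{J-j}}4-\frac{\gamma^{J-j}}2\Big]\ge\frac{H_0\gamma^{j^*}}{16J}=:\Delta.$$

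**The data laws are close.** Reveal a bit when action 1 is first played in its cube. Any $M-1$ bits of a cycle are independent and fair under both priors. The two experiments can thus be coupled to agree unless all bits of some cycle are revealed. We bound the probability of this event for every fixed $\omega$.

If $T=1$, it is at most $h^{-d}(Nh^d)^M\le h^{-d}N^{-2}$, which tends to zero.

Now let $T>1$. A trajectory meets at most one block of phases in which action 1 is scheduled. Within that block, each use of action 0 moves to the next row of cubes, and $M<1/h$. The uses of action 1 in a given cycle therefore form a single consecutive run. There are $M$ possible starting phases, and $z$ is uniform at every time given the initial phase. So one trajectory uses action 1 at least $l$ times in a given cycle with probability at most $M^2h^dC_\eta^{-l}$.

To reveal a whole cycle, some $i\ge1$ distinct trajectories must have runs in it of lengths at least $l_1,\dots,l_i\ge1$, with $l_1+\dots+l_i=M$. There are at most $(NM)^i$ choices, and the trajectories are independent. For large $N$, the probability is at most

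$$\sum_{i\ge1}(NM^3h^d)^iC_\eta^{-M}\le2NM^3h^dC_\eta^{-M}.$$

A union bound over the $h^{-d}/M$ cycles gives $2NM^2C_\eta^{-M}$, which also tends to zero.

For $N\ge C$, the total variation distance is thus at most $1/2$. Under one of the priors, any estimator falls on the wrong side of $1/2$ with probability at least $1/4$, so its risk is at least $\Delta/4$. The theorem follows from (5) and $\gamma^{H_0}\ge1/8$. ∎

### Proof of Theorem 2

In a first transition, each scheduled action is played at a uniform $z$ with probability at least $1/(JC_\eta)$. A covering argument and Lemma 2 show that, with probability at least $1-1/N$, the fit has uniform error at most $\epsilon=C(J\log N/N)^{\beta/d}$ for all scheduled actions. On this event the inverse maps have error at most $L\epsilon$. By induction, $\hat{\mathbf F}^{\pm i}$ and $\mathbf F^{\pm i}$ differ by at most $C\epsilon L^i$.

With $\mathbf F$ in place of $\hat{\mathbf F}$, the $t$th bracket in $\hat\rho_{\rm TS}$ has mean

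$$\int p_0(\mathbf F^{-i_t}s)\,r(\mathbf F^{i_t+l_t}s)\,d\mu(s)=\mathrm E_{\pi_e}[r_t],$$

since $\mathbf F$ preserves $\mu$. The product of policy ratios has mean 1 and second moment at most $C_\eta^{l_t}$. The $t$th average therefore has mean absolute error at most $C\epsilon L^{i_t}+C(C_\eta^{l_t}/N)^{1/2}$.

Put $\lambda=t/t^*$ and $\delta=\max(N^{-\beta/d},N^{-1/2})$. Our choices give $l_t\le T$, $L^{i_t}\le N^{\lambda\beta/d}$, and $C_\eta^{l_t}\le C_\eta^2N^\lambda$. The error is thus at most $C(J\log N)^{\beta/d}\delta^{1-\lambda}$. Finally,

$$\gamma^t\delta^{1-\lambda}=(\gamma^{t^*})^\lambda\delta^{1-\lambda}\le\max(\gamma^{t^*},\delta).$$

There are at most $C\log N$ terms, and the omitted tail is at most $\gamma^{t^*}$. ∎

### Proof of Theorem 3

**A cover adapted to the data.** The function $\ell=\ell_X$ is $1/10$-Lipschitz and at least $\min(1/20,n^{-1/d})$. Take a maximal disjoint family of balls $B(c_j,\ell_j)$, where $\ell_j=\ell(c_j)$. It has at most $Cn$ members.

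By maximality, every $x$ satisfies $|x-c_j|<\ell(x)+\ell_j$ for some $j$, and then $|x-c_j|<3\ell_j$. Put $B_j=B(c_j,4\ell_j)$. On $B_j$ we have $0.6\,\ell_j\le\ell\le1.4\,\ell_j$. Balls containing a common point therefore have comparable radii, and comparing volumes shows that there are at most $C$ of them.

Choose rescaled cutoffs supported in $B_j$ and equal to 1 on $B(c_j,3\ell_j)$, and divide each by their sum. This gives a partition of unity $\chi_j$ with $|\nabla^l\chi_j|\le C\ell_j^{-l}$ for $l\le m$.

**A stable decomposition.** The Cameron–Martin space of $Z_X$ is $\mathcal H_X=\{u\in\mathcal H^m:u|_X=0\}$. For $u\in\mathcal H_X$, we claim

$$|u|_{l,B_j}\le C\ell_j^{m-l}\|u\|_{m,B_j},\qquad0\le l\le m.\tag{6}$$

This is immediate if $\ell_j=1/20$. Otherwise the definition of $\ell$ gives $\mathrm{dist}(y,X)\le1.4\,\theta\ell_j$ for every $y\in B_j$, and Lemma 2 applies.

Leibniz's rule and (6) give $\|\chi_ju\|_m\le C\|u\|_{m,B_j}$. Since the balls have bounded overlap,

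$$\sum_j\|\chi_ju\|_m^2\le C\|u\|_m^2,\qquad\|u\|_{m-1}\le Ch_X\|u\|_m.\tag{7}$$

The second inequality follows by summing the squares in (6).

**Resampling.** Let $\mathcal H_j$ consist of the elements of $\mathcal H_X$ that vanish outside $B_j$. It contains $\chi_ju$, so (7) verifies the hypothesis of Lemma 1. The resampled function $f^{(j)}=g+\sigma Z_X^{(j)}$ equals $f$ outside $B_j$ almost surely. Lemmas 1 and 3 give

$$\mathrm{var}\,\rho(f)\le C\sum_j\mathrm E\big[p_f(B_j)^2\|q_f-q_{f^{(j)}}\|_\infty^2\big]\le CH^2\,\mathrm E\sum_jp_f(B_j)^2.\tag{8}$$

If $x,x'\in B_j$, then $|x-x'|\le8\ell_j\le14\,\ell(x)$. By bounded overlap,

$$\sum_jp_f(B_j)^2\le C\,\mathrm P\big(|x-x'|\le14\,\ell(x)\mid f\big).\tag{9}$$

Combining (8) and (9) proves the theorem. ∎

### Proof of Theorems 4 and 6

**The unknown base system.** In both sampling settings, each query point is a function of earlier observed values of $f$ and of randomness independent of $f$. Condition on these values one at a time. The law of $f$ given $\mathcal D$ is then the law $P_b$ of

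$$I_Xf+b+\sigma Z_X,\qquad b=f_0-I_Xf_0.$$

The estimator $\hat\rho(\sigma)$ is the mean of $\rho$ under the corresponding law $P_0$ with no shift.

The function $b$ is the orthogonal projection of $f_0$ onto $\mathcal H_X$. By Cauchy–Schwarz for Fourier coefficients and (7),

$$\|b\|_m^2=\langle f_0,b\rangle_m\le R\|b\|_{m-1}\le CRh_X\|b\|_m.\tag{10}$$

Hence $\|b\|_m\le\sigma$ on the event $\mathcal E=\{h_X\le c\sigma/R\}$. There, the Cameron–Martin formula gives $\chi^2(P_0\Vert P_b)=e^{\|b\|_m^2/\sigma^2}-1\le e-1$. By Cauchy–Schwarz, the squared difference of the two means of $\rho$ is at most $(e-1)\mathrm{var}_{P_b}\rho$. Theorem 3 now shows that, on $\mathcal E$,

$$\mathrm E[(\hat\rho(\sigma)-\rho(f))^2\mid\mathcal D]\le e\,\mathrm{var}(\rho(f)\mid\mathcal D)\le CH^2\,\mathrm P(|x-x'|\le14\,\ell_X(x)\mid\mathcal D).\tag{11}$$

**The unknown scale.** Orthonormalize the representers of evaluation at the query points, in their order of observation. The $i$th coefficient of $I_Xf/\sigma$ is $a_i+\zeta_i\in\mathbb R^k$. Here $a_i$ is determined before the $i$th value is seen, and $\zeta_i$ is conditionally standard normal. Bessel's inequality gives $\sum_i|a_i|^2\le R^2/\sigma^2$. Expanding $\sum_i|a_i+\zeta_i|^2$ and using $n\ge(R/\sigma)^4$,

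$$\mathrm E\Big(\frac{\hat\sigma^2}{\sigma^2}-1\Big)^2\le\frac{3(2nk+4R^2/\sigma^2+R^4/\sigma^4)}{(nk)^2}\le\frac Cn.$$

Compare rollouts at scales $\tau$ and $\sigma$, and put $u=\tau^2/\sigma^2$. Given the same past, the next simulated value has the same mean under both scales. Its covariances differ by the factor $u$, or both are zero. For $u\ge1/2$, each step contributes Kullback–Leibler divergence at most $k(u-1-\log u)/2\le k(u-1)^2/2$.

The reward $r_t$ depends on $t+1$ simulated values. Pinsker's and Jensen's inequalities give

$$|\hat\rho(\tau)-\hat\rho(\sigma)|\le2\sqrt{kH}\,|u-1|.$$

This also holds trivially for $u<1/2$. Therefore

$$\mathrm E(\hat\rho(\hat\sigma)-\hat\rho(\sigma))^2\le CH/n.\tag{12}$$

**Trajectory sampling.** On $\{h_X\le h\}$ we have $\ell_X\le Ch$. Young's convolution inequality gives $\mathrm P(|x-x'|\le Ch)\le CC_wh^d$. Take expectations in (11) and use (12). The term $CH/n$ is absorbed, because $C_w\ge c$ and the event is empty unless $h^d\ge c/n$. This proves Theorem 6.

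**Transition sampling.** We show that, for every fixed $x$ and all $u\ge0$,

$$\mathrm P(\ell_X(x)\ge u)\le Ce^{-cn\mu_0u^d}.\tag{13}$$

It suffices to treat $(n\mu_0)^{-1/d}<u\le1/20$. If $\ell_X(x)\ge u$, some $y$ satisfies $\mathrm{dist}(y,X)\ge\theta(u+|x-y|/10)$. Choose $i\ge0$ with $2^iu\le u+|x-y|/10<2^{i+1}u$. Then $X$ misses a ball of radius $\theta2^iu$ centered within $20\cdot2^iu$ of $x$. That ball contains one of at most $C$ fixed balls of half its radius. The probability is therefore at most $\sum_{i\ge0}C\exp(-cn\mu_0(2^iu)^d)$, which gives (13).

A similar covering argument and (4b) give

$$\mathrm P(\mathcal E^c)\le C(1+R/\sigma)^d\exp\big(-cn\mu_0(1+R/\sigma)^{-d}\big)\le\frac C{n\mu_0}.$$

Since $X$ is independent of $(f,x,x')$, (11)–(13) yield (4). Young's inequality gives

$$\mathrm E\big[e^{-cn\mu_0|x-x'|^d}\mid f\big]\le\frac{C\|p_f\|_2^2}{n\mu_0},\tag{14}$$

which proves the remaining claim of Theorem 4. ∎

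### Proof of Theorem 5

Constants in this proof may depend on all the fixed quantities. We may restrict to $h_X\le n^{-1/(2d)}$, whose complement has probability $o(1/n)$. For large $n$ this event is contained in $\mathcal E$.

Since $m-d/2\ge1/2$, the Hölder norm $\|G\|_{C^{1/4}}$ has finite moments of all orders. The field $I_XG'$ is centered and independent of $Z_X$, so Jensen's inequality gives the same moment bounds for $Z_X$. As $Z_X$ vanishes on $X$, we have $\|Z_X\|_\infty\le h_X^{1/4}\|Z_X\|_{C^{1/4}}$. The difference $f-f^{(j)}$ is $\sigma$ times a difference of two fields with this law. Markov's inequality with moment $24d$ gives

$$\mathrm P(\|f-f^{(j)}\|_\infty>\delta\mid X)\le C_\delta n^{-3}.$$

Let $\omega_f(\delta)=\sup_{\|g-f\|_\infty\le\delta}\|q_g-q_f\|_\infty$. Apply the first inequalities of (11) and (8), and split each of the at most $Cn$ terms according to whether $\|f-f^{(j)}\|_\infty\le\delta$. By (9), (13), and (14),

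$$\limsup_{n\to\infty}n\,\mathrm E(\hat\rho(\sigma)-\rho(f))^2\le C\,\mathrm E\big[\omega_f(\delta)^2\|p_f\|_2^2\big].$$

The right side tends to zero as $\delta\to0$, by continuity and dominated convergence. ∎

### Proof of Corollaries 1 and 2

In Corollary 1, the momentum update is a random translation given $z$, and the position update is a translation given $y'$. Both preserve the uniform law for every $f$. The state density thus remains at most $C_w$, and $\|p_f\|_2^2\le C_w$.

In Corollary 2, (4a) holds with $\mu_0=1/(JC_\eta)$, and (4b) holds with $R\le C$. Gaussian concentration gives $\|\nabla G\|_\infty\le C\sqrt{\log n}$ with probability at least $1-1/n$. Write the perturbed map as $(\mathrm{id}+\sigma G\circ F_a^{-1})\circ F_a$. On this event, and for small $c$, it is a diffeomorphism whose Jacobian has modulus at least $1-1/(4H)$. The density of $p_f$ is then at most

$$2(1-\gamma)\sum_{t\ge0}\gamma^t\Big(1-\frac1{4H}\Big)^{-t}\le\frac83.$$

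In (4), use (14) on this event and bound the integrand by 1 on its complement. ∎

### Proof of Theorem 7

The interval has probability at least $1-\alpha$ under $P_0$. By Pinsker's inequality and (10), the total variation distance between $P_0$ and $P_b$ is at most $\|b\|_m/(2\sigma)\le CRh_X/\sigma$. This proves coverage.

On $\mathcal E$, Cauchy–Schwarz gives $P_0(E)\le\sqrt{e\,P_b(E)}$ for every event $E$. Let $\bar\rho$ and $V$ be the mean and variance of $\rho$ under $P_b$. By Chebyshev's inequality,

$$P_0\big(|\rho-\bar\rho|>4\sqrt V/\alpha\big)\le\sqrt e\,\alpha/4<\alpha/2.$$

Both quantiles are therefore within $4\sqrt V/\alpha$ of $\bar\rho$. ∎

### Proof of Theorem 8

Let $G_K$ be the part of $G$ with frequencies $|\xi|_\infty\le K$, and put $h=C_0/K$.

**A covariance bound.** On any $h$-separated set, the covariance matrix $\Sigma$ of $G_K$ satisfies

$$\Sigma\succeq cK^{d-2m}I.\tag{15}$$

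To see this, take a nonzero smooth even function $0\le\varphi\le1$ supported in $[-1,1]^d$, with inverse Fourier transform $\check\varphi$. In the positive semidefinite order, the covariance kernel dominates

$$cK^{-2m}\sum_\xi\varphi(\xi/K)e^{2\pi i\xi\cdot(x-y)}=cK^{d-2m}\sum_{l\in\mathbb Z^d}\check\varphi(K(x-y+l)),$$

where the equality is Poisson summation. We have $\check\varphi(0)>0$, and $\check\varphi$ decays rapidly. For large $C_0$, all other terms in a row sum in absolute value to at most $\check\varphi(0)/2$. Gershgorin's theorem gives (15).

**Two trajectories.** Because $\hat f$ reproduces $\mathcal P_K$, the error $e=\hat f-f$ depends only on the design, the observation errors, and $f-\sigma G_K$. Condition on these, and suppose $\|e\|_\infty\le\epsilon$. The law of $G_K$ is unchanged.

Let $\rho_t$ be the value truncated after $t$ steps. For $\alpha,\alpha'\in\{0,1\}$, put

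$$S_{\alpha\alpha'}=\mathrm E[\rho_t(f+\alpha e)\,\rho_t(f+\alpha'e)].$$

This is the expected product of the truncated normalized returns of two trajectories, run one after the other. Their $2t$ queries $x_i$ receive answers $f(x_i)+\lambda_ie(x_i)$, where $\lambda_i$ is $\alpha$ on the first trajectory and $\alpha'$ on the second. In every case, the queries and returns are the same functions of the answers and the external randomness.

Stop before answering the first query that lies within $h$ of an earlier one. Compare this stopped record with the one for $\alpha=\alpha'=0$. Given the same past, the next answers are Gaussian with equal covariance. Their standardized mean differences are the successive entries of $\sigma^{-1}\mathsf L^{-1}(\lambda_ie(x_i))_i$, where $\mathsf L$ is the Cholesky factor of $\Sigma$. By (15), the squares of these entries sum to at most $Ct\epsilon^2K^{2m}/\sigma^2$ on every path.

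The chain rule and Pinsker's inequality bound the total variation distance between the stopped records by $D=C\sqrt t\,\epsilon K^m/\sigma$. Let $\mathrm{Ret}$ be the conditional probability that the unshifted record stops early. Then $|S_{\alpha\alpha'}-S_{00}|\le D+\mathrm{Ret}$, and

$$\mathrm E(\rho_t(\hat f)-\rho_t(f))^2=S_{11}-2S_{01}+S_{00}\le3(D+\mathrm{Ret}).$$

Average over the conditioning, and use $|\rho-\rho_t|\le\gamma^t$. ∎

### Proof of Corollary 3

We may assume $n$ is large. Put $K'=\lfloor c(n\mu_0/\log n)^{1/d}\rfloor$. With probability at least $1-1/n$, the fill distance is at most a small constant times $1/K'$. Bernstein's inequality then gives $\|p\|_\infty\le2\max_X|p|$ for all $p\in\mathcal P_{K'}$. This event depends only on the design, so we condition on it at a cost of $1/n$.

Let $\hat f\in\mathcal P_{K'}$ minimize the largest residual, with ties broken by the residual sum of squares. This fit is unique and reproduces $\mathcal P_{K'}$. The last inequality and Jackson's theorem give

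$$\|\hat f-f\|_\infty\le5\inf_{p\in\mathcal P_{K'}}\|f-p\|_\infty\le C'K'^{-\beta}\|f\|_{C^\beta}.$$

By Gaussian concentration, this is at most $\epsilon=C'\sqrt{\log n}\,(\log n/n)^{\beta/d}$ with probability at least $1-1/n$.

The bound on the action density and a union bound over pairs give $\mathrm{Ret}_t(h)\le4t^2C_\pi h$. Apply Theorem 8 with $t=\lceil H\log n\rceil$ and $K=\lceil n^{\beta/(2dm)}\rceil\le K'$. Each term is at most $C'H^2\sigma^{-1}n^{-\beta/(2dm)}$ times a fixed power of $\log n$, which proves the claim. ∎
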